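# Is One Softmax Layer Enough for In-Context Autoregressive Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequences $s_{t+1}=Ws_t$, with a new orthogonal matrix $W$ for each sequence, are a standard model of in-context learning by next-token prediction. Existing guarantees of accurate prediction by attention rely on commuting matrices or on growing depth. We show that neither is needed. One softmax attention layer with additive positional biases, acting on raw tokens without an MLP, comes arbitrarily close to the Bayes risk at every context length. For Haar-distributed $W$, it does so by outputting the exact least-squares prediction. Gradient flow from a random initialization reaches this predictor, to any fixed accuracy, with polynomially many heads. In contrast, linear Transformers of any fixed depth have an error floor. We also give an explicit layer with $O(d/\varepsilon)$ heads and squared error $\varepsilon$ for every $W\in O(d)$. Finally, one layer predicts every compact analytic family of nonvanishing sequences from a finite context. For general linear dynamics it needs exactly $2d$ tokens, against $d+1$ for orthogonal ones.

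## 1. Introduction

A causal Transformer (Vaswani et al., 2017) predicts a token $s_{T+1}$ from a context $s_{1:T}$. When the rule that generates the tokens changes from one sequence to the next, the model has to infer it during the forward pass. Following von Oswald et al. (2023), Sander et al. (2024) study this ability for the autoregressive (AR) process $s_{t+1}=Ws_t$ with $W$ orthogonal. For commuting matrices and structured weights, they identify two optimal mechanisms for a linear attention layer. On augmented tokens, the layer takes one gradient step on a least-squares objective. On raw tokens, it applies a coordinatewise identity.

They leave open non-commuting matrices, softmax attention, and prediction from the last raw token. Later work handles general matrices by stacking layers, with one iteration of a solver per layer (Sander & Peyré, 2025; Cole et al., 2025). This suggests that one layer is worth one optimization step. We prove that, on these sequences, one softmax layer solves the whole inner problem.

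**Our results are as follows.**

- In §4.1, we show that one layer approximates every continuous rotation-equivariant predictor on orthogonal AR sequences (Theorem 1). Its optimal loss is therefore the Bayes risk, for every conjugation-invariant law of $W$. Depth, MLPs and augmented tokens cannot lower it.
- In §4.2, we prove that gradient flow on all the parameters finds the least-squares predictor for Haar matrices, with polynomially many heads (Theorem 2). In §4.3, we show that no linear Transformer of fixed depth can match it.
- In §5.1, we give an explicit layer with $2T$ heads whose squared error at length $T$ is at most $9d/T$ for every orthogonal matrix (Theorem 3).
- In §5.2, we treat arbitrary analytic dynamics (Theorem 4), and find the exact context length that one layer needs for general linear dynamics (Theorem 5).

**Notations.** $\|\cdot\|$ is the Euclidean norm. $\|\cdot\|_1$ is the sum of the moduli of the entries of a vector or matrix, or of the coefficients of a polynomial. The product $\langle u,v\rangle=\sum_iu_iv_i$ is bilinear, also on $\mathbb C^d$. The orthogonal projection on $V$ is $\Pi_V$. For a context of length $T$, we set
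$$x_k=s_{T-k}\quad(-1\le k\le T-1),\qquad S=(x_0|\cdots|x_{T-1}),\qquad v_\xi=S\xi\quad(\xi\in\mathbb C^T).$$

## 2. Background and previous works

**In-context regression.** For independent examples, an optimal linear attention layer performs one preconditioned gradient step (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). Multi-head softmax layers learn a similar predictor through heads of opposite signs (He et al., 2025).

**In-context autoregression.** Zheng et al. (2024) prove convergence to one gradient step for diagonal unitary matrices, and show that this step can fail even with long contexts. Cole et al. (2025) treat noisy stable systems with linear Transformers of logarithmic depth, and prove an error floor for a class of one-layer linear models. The closest work is Sander & Peyré (2025). It covers all orthogonal matrices, with softmax attention, by a Kaczmarz-type iteration on augmented tokens. Its error vanishes when both the depth and the context length tend to infinity. Corollary 1 needs depth one and $d+1$ tokens, uniformly in $W$.

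**One attention layer.** Fu et al. (2023) study learning with many random ReLU attention heads. Liu et al. (2025) obtain universality by first applying linear maps that mix positions, which our model does not have. Sanford et al. (2024) show that one layer needs size linear in the context length to implement an induction head on arbitrary inputs. Duthé et al. (2025) relate one-layer models to delay embeddings (Takens, 1981).

**Tools.** Obtaining polynomials by differentiating a network in its weights is classical (Leshno et al., 1993). So is the view of attention as the gradient of a log-sum-exp (Ramsauer et al., 2021). We use the zero-flipping ambiguity of phase retrieval (Beinert & Plonka, 2015) and the Szegő recursion for Haar matrices (Killip & Nenciu, 2004). The last step of our training proof is a comparison argument in the lazy regime (Chizat et al., 2019; Ji & Telgarsky, 2020).

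## 3. Softmax attention for AR processes

**Token encoding.** Until §5.2, $s_1\in\mathbb R^d$ is a unit vector and $s_{t+1}=Ws_t$ with $W\in O(d)$. In expectations, $s_1$ is fixed and $W$ is random. As in Sander & Peyré (2025), we prepend a beginning-of-sequence token $s_0=0$. The sequence is stationary:
$$\langle x_k,x_l\rangle=m_{k-l},\qquad\text{where } m_k=m_{-k}=\langle s_1,W^ks_1\rangle. \tag{1}$$
We write $X_T$ for the compact set of all such contexts $s_{1:T}$, as $W$ and $s_1$ vary.

**Model and training process.** A head has a query-key matrix $A$ and an additive positional bias $P=(P_{T,t})_{0\le t\le T\le T_{\max}}$. With $u=(A,P)$, the head and the layer are
$$\varphi_T(u)=\frac{\sum_{t=0}^Te^{\langle As_T,s_t\rangle+P_{T,t}}\,s_t}{\sum_{t=0}^Te^{\langle As_T,s_t\rangle+P_{T,t}}},\qquad \mathcal T_\theta(s_{1:T})=\sum_{h=1}^HB^h\varphi_T(u^h). \tag{2}$$
The parameters $\theta=(A^h,B^h,P^h)_{h\le H}$ are unconstrained. The loss is that of Sander et al. (2024):
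$$\ell(\theta)=\sum_{T=2}^{T_{\max}}\mathbb E\|\mathcal T_\theta(s_{1:T})-s_{T+1}\|^2 .$$
The Bayes risk $\ell^*$ is the minimum of this loss over all measurable predictors.

**The optimal in-context mapping.** Let $\widehat W_T$ be the minimizer of least Frobenius norm of the inner objective $W'\mapsto\sum_{t=1}^{T-1}\|s_{t+1}-W's_t\|^2$. It is the limit of infinitely many gradient steps started at $0$.

**Lemma 1.** *If $W$ is Haar on $O(d)$, then $\mathbb E[W\mid s_{1:T}]=\widehat W_T$, and the Bayes risk at length $T$ is*
$$R_T=\mathbb E\|\widehat W_Ts_T-s_{T+1}\|^2=\Big(1-\frac{T-1}d\Big)_+ .$$
*For $1\le n\le d$, write $s_{n+1}=\rho_n+\sum_{t=1}^n f_ts_t$ with $\rho_n\perp s_1,\dots,s_n$. Then $\mathbb E\|\rho_n\|^2=1-n/d$ and $\mathbb E\|f\|^2=n/(d+1-n)$.*

The proof is in Appendix A.1.

**Definition 1 (Reachable predictors).** Fix a compact set of contexts for each length. A predictor $F=(F_T)_{2\le T\le T_{\max}}$ is *reachable* if it is a uniform limit, on these sets, of layers (2) with any number of heads. We identify a single map $F_T$ with the predictor that vanishes at the other lengths.

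Reachable predictors form a closed vector space. For each real polynomial $\mathcal P$, this space contains $\mathcal P(\partial)\varphi(0)$, where $\partial$ differentiates in $u$, because finite differences of heads are layers. Call $\mathcal P$ *$T$-local* if each of its monomials contains a derivative in some $P_{T,t}$. Such an operator annihilates $\varphi_{T'}$ for $T'\ne T$, so different lengths can be treated separately.

**Lemma 2.** *Let $i\ge0$, $A\in\mathbb R^{d\times d}$ and $\xi\in\mathbb C^T$. There is a $T$-local $\mathcal P$ of degree at most $2i+1$ such that, for every context in $(\mathbb R^d)^T$,*
$$\mathcal P(\partial)\varphi_T(0)=\langle As_T,v_\xi\rangle^i\,v_\xi .$$
*Its coefficients are real polynomials in $(A,\xi)$, and $\|\mathcal P\|_1\le\|A\|_1^i\,(2(T+1)\|\xi\|_1)^{i+1}$.*

The powers come from the softmax denominator; see Appendix A.2.

## 4. In-context mapping with exact least squares

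### 4.1. Infimum of the training loss

A predictor is *equivariant* if $F_T(Qs_1,\dots,Qs_T)=QF_T(s_{1:T})$ for all $Q\in O(d)$.

**Theorem 1 (One layer suffices).** *Every continuous equivariant predictor on the sets $X_T$ is reachable.*

This covers any number of gradient steps on the inner objective, ridge regression and the Kaczmarz iteration. The theorem follows from a quantitative statement about monomials in $m=(m_1,\dots,m_{T-1})$.

**Proposition 1.** *For each $j$ there is a constant $C_j$ such that the following holds for all $d$ and all $T\ge2$. If $|\alpha|=j$ and $0\le k<T$, then $m^\alpha x_k=\mathcal P(\partial)\varphi_T(0)$ on $X_T$, for a real $T$-local $\mathcal P$ with $\deg\mathcal P\le4j+1$ and $\|\mathcal P\|_1\le(dT)^{C_j}$.*

*Proof sketch.* Averaging Lemma 2 over $A$ gives $\langle v_\xi,v_\xi\rangle^jv_\xi$. Here the same filter $\xi$ sets both the scalar factor and the output direction. By (1), however, the scalar factor depends only on the autocorrelation of $\xi$. Flipping zeros gives $T$ linearly independent filters with the same autocorrelation. The direction can therefore be chosen freely.

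**Example.** Polarizing $\langle v,v\rangle v$ gives $s_{t'}+2\langle s_t,s_{t'}\rangle s_t$. For $t'=2t-T-1\ge1$, stationarity turns $\langle s_t,s_{t'}\rangle s_t$ into $\langle s_T,s_{t-1}\rangle s_t$. This is the induction term for which tokens are usually augmented.

**Corollary 1.**

1. *If the law of $W$ is invariant under conjugation by $O(d)$, then $\inf_{H,\theta}\ell(\theta)=\ell^*$. For the Haar measure and $T_{\max}\ge d$, this value is $(d-1)/2$.*
2. *One has $\inf_{H,\theta}\sup_{W\in O(d),\,\|s_1\|=1}\|\mathcal T_\theta(s_{1:T})-s_{T+1}\|=0$ if and only if $T\ge d+1$.*

Full proofs are in Appendices A.3 and A.4.

### 4.2. Convergence of gradient flow

We initialize $B^h=0$ and draw all entries of the $A^h$ and $P^h$ independently from $\mathcal N(0,\sigma^2)$. All the parameters then follow $\dot\theta=-\nabla\ell(\theta)$.

**Theorem 2 (A trained layer computes least squares).** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $d\ge1$, $T_{\max}\ge2$, and let $W$ be Haar on $O(d)$. If $0<\sigma\le(dT_{\max})^{-C}$ and $H\ge\sigma^{-C}$, then for all times $\tau\ge1$,*
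$$\frac1{T_{\max}}\sum_{T=2}^{T_{\max}}\mathbb E\big\|\mathcal T_{\theta(\tau)}(s_{1:T})-\widehat W_Ts_T\big\|^2=\frac{\mathbb E\,\ell(\theta(\tau))-\ell^*}{T_{\max}}\le\varepsilon .$$
*The expectations include the initialization.*

In the terminology of Sander et al. (2024), the learned in-context mapping is $\widehat W_T$, and it is applied to the last token. The number of heads is polynomial because of the next lemma, in which the degree does not depend on the dimension.

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is a polynomial $r$, with $r(0)=1$, such that the following holds for all $d$ and all $T\ge2$. Set $n=\min(T-1,\lceil(1-\varepsilon)d\rceil)$ and $\Sigma=\sum_{k=0}^{n-1}x_kx_k^\top$. If $W$ is Haar, then $\mathbb E\|r(\Sigma)s_{T+1}\|^2\le R_T+4\varepsilon$.*

We prove the lemma in Appendix A.5 and the theorem in Appendix A.6.

### 4.3. Role of the softmax

An attention-only linear Transformer with $L$ layers and no normalization is a polynomial of degree at most $3^L$ in its input. This holds for any width, number of heads, positional encoding and affine token augmentation.

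**Proposition 2 (Error floor).** *Let $d\ge3$, $D\ge1$, and let $W$ be Haar on $O(d)$. There is $c(d,D)>0$ such that $\mathbb E\|F(s_{1:T})-s_{T+1}\|^2\ge c(d,D)$ for every $T$ and every polynomial map $F$ of degree at most $D$.*

The proof is in Appendix A.7. At any fixed depth, the optimal loss of a linear Transformer thus grows linearly in $T_{\max}$. That of one softmax layer is at most $(d-1)/2$.

## 5. In-context mapping as the gradient of a forecast

For a query $q$, the scores $y_k=\langle q,x_k\rangle$ form a scalar time series. Suppose that $\Phi(y_0,\dots,y_{T-1})$ forecasts its next value $y_{-1}=\langle q,s_{T+1}\rangle$. Then $\nabla_q\Phi(S^\top q)$ is a natural forecast of $s_{T+1}$. A softmax head is exactly such a gradient, with $\Phi$ a log-sum-exp.

### 5.1. Orthogonal context matrices

Define polynomials $e_k(y)$ by $(1+\sum_{k\ge1}y_kz^k)^{-1}=\sum_{k\ge0}e_k(y)z^k$. For a window $N\le T$, consider
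$$\Phi(y)=-\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)e_k(y)\,y_{k-1}. \tag{3}$$
At $q=s_T$, the $e_k$ are the coefficients of the Kaczmarz iteration for a stationary sequence (Kwapień & Mycielski, 2001). Sander & Peyré (2025) unroll that iteration over depth. Here the softmax denominator performs the division of power series in a single layer.

**Theorem 3 (An explicit layer).** *For all $M\ge1$ and $T_{\max}\ge2$, there are numbers $\beta,b>0$ and biases $P^1,\dots,P^{2M}$, independent of $d$, such that the layer with $A^h=\beta I$ and $B^h=(-1)^hbI$ satisfies*
$$\|\mathcal T_\theta(s_{1:T})-s_{T+1}\|^2\le\frac{9d}{\min(T,M)}$$
*for all $d$, all $W\in O(d)$, all unit $s_1$ and all $2\le T\le T_{\max}$.*

No spectral gap or condition number appears. The proof is in Appendix A.8.

### 5.2. General dynamics

Now let the sequence depend on a parameter $w$ in a compact set $Z$. We say that one layer *predicts the family at length $T$* if
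$$\inf_{H,\theta}\ \sup_{w\in Z}\|\mathcal T_\theta(s_{1:T}(w))-s_{T+1}(w)\|=0 .$$

**Theorem 4 (Analytic families).** *Let $Z$ be a compact subset of an open set $\Omega\subset\mathbb R^p$. For $t\ge1$, let $s_t:\Omega\to\mathbb R^d$ be real analytic and nowhere zero on $Z$. There is $T_0$ such that one layer predicts the family at every length $T\ge T_0$.*

This applies to recursions $s_{T+1}=\phi_W(s_{1:T})$ that are jointly analytic in $W$ and the tokens, with $w=(W,s_1)$.

**Theorem 5 (Exact context length).** *Let $d\ge2$ and $s_{t+1}=Ws_t$. Suppose that $(W,s_1)$ ranges over a compact subset $Z$ of $GL_d(\mathbb R)\times(\mathbb R^d\setminus\{0\})$ with nonempty interior. One layer predicts the family at length $T$ if and only if $T\ge2d$.*

Least squares is exact from $d+1$ tokens for every matrix. Theorem 5 therefore shows that orthogonality cannot be dropped from Corollary 1. The proofs are in Appendices A.9 and A.10.

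## Conclusion

On orthogonal AR sequences, one softmax layer is as accurate as any predictor, and training finds the least-squares mapping. The softmax denominator supplies polynomials of every degree, and stationarity lets the layer attach them to any token.

**Limitations and future work.** Theorem 2 concerns population gradient flow in the lazy regime, and its exponent grows as $\varepsilon\to0$. Theorem 3 relies on cancellations between large weights, and we do not show that training finds that layer. We also use one additive bias per head. Our results therefore do not contradict the experiment of Sander et al. (2024) in which softmax attention failed to learn. Training with few heads, and noisy sequences, remain open.

## A. Proofs

### A.1. Proof of Lemma 1

Let $V_n=\operatorname{span}(s_1,\dots,s_n)$ and $\rho_n=s_{n+1}-\Pi_{V_n}s_{n+1}$. The minimizers of the inner objective are the matrices that agree with $W$ on $V_{T-1}$, so $\widehat W_T=W\Pi_{V_{T-1}}$.

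Given $s_{1:n+1}$, the restriction of $W$ to $V_n^\perp$ is a uniformly distributed isometry onto $(WV_n)^\perp$. This holds for $n=0$. It propagates because $s_{n+2}$ reveals only the image of the known vector $\rho_n\in V_n^\perp$. Such an isometry has mean zero, so $\mathbb E[W\mid s_{1:T}]=\widehat W_T$. The Bayes error is then $W\rho_{T-1}$.

Let $n<d$ and suppose that $s_1,\dots,s_{n+1}$ are linearly independent. Write $\rho_n=\pi_n(W)s_1$ with $\pi_n$ monic of degree $n$. Set $\pi_n^*(z)=z^n\pi_n(1/z)$ and $\rho_n^*=\pi_n^*(W)s_1$. By (1), $\|\rho_n^*\|=\|\rho_n\|$, and $V_{n+1}$ is the orthogonal sum of $WV_n$ and $\mathbb R\rho_n^*$. With $\alpha_n=\langle W\rho_n,\rho_n^*\rangle/\|\rho_n\|^2$, we get
$$\pi_{n+1}=z\pi_n-\alpha_n\pi_n^*,\qquad\|\rho_{n+1}\|^2=(1-\alpha_n^2)\|\rho_n\|^2 .$$
Given $s_{1:n+1}$, $\alpha_n$ is a coordinate of a uniform unit vector in dimension $d-n$. It has mean $0$ and variance $1/(d-n)$. Also $|\alpha_n|<1$ almost surely if $n\le d-2$, which propagates linear independence. For $n\le d$, therefore,
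$$\mathbb E\|\rho_n\|^2=\prod_{k=0}^{n-1}\Big(1-\frac1{d-k}\Big)=1-\frac nd,\qquad1+\mathbb E\|f\|^2=\prod_{k=0}^{n-1}\Big(1+\frac1{d-k}\Big)=\frac{d+1}{d+1-n}.$$
The second formula uses that $1+\|f\|^2$ is the sum of the squared coefficients of $\pi_n$. Finally, $\rho_n=0$ for $n\ge d$. ∎

### A.2. Proof of Lemma 2

Set $\zeta_{T-k}=\xi_k$ for $0\le k<T$, and $\zeta_0=-\sum_k\xi_k$. Evaluate the head at the matrix $\beta A$ and the biases $P_{T,t}=\log(1+\eta\zeta_t)$, for small $\beta$ and $\eta$. With $w_t=e^{\beta\langle As_T,s_t\rangle}$, it equals
$$\frac{N_0+\eta N_1}{Z_0+\eta Z_1},\qquad Z_0=\sum_tw_t,\quad Z_1=\sum_t\zeta_tw_t,\quad N_0=\sum_tw_ts_t,\quad N_1=\sum_t\zeta_tw_ts_t .$$
The coefficient of $\eta^{i+1}$ is $(-Z_1/Z_0)^iN_1/Z_0+(-Z_1/Z_0)^{i+1}N_0/Z_0$. Moreover,
$$Z_0=T+1+O(\beta),\qquad Z_1=\beta\langle As_T,v_\xi\rangle+O(\beta^2),\qquad N_1=v_\xi+O(\beta).$$
The coefficient of $\beta^i\eta^{i+1}$ is thus $(-1)^i(T+1)^{-i-1}\langle As_T,v_\xi\rangle^iv_\xi$. By Taylor's formula, we can take
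$$\mathcal P(\partial)=(-1)^i(T+1)^{i+1}\,\frac{(A\cdot\partial_A)^i}{i!}\;[\eta^{i+1}]\exp\Big(\sum_t\log(1+\eta\zeta_t)\,\partial_{P_{T,t}}\Big),$$
where $[\eta^{i+1}]$ extracts a coefficient. The last factor is $T$-local and has degree at most $i+1$. Its $\ell^1$ norm is at most $[\eta^{i+1}]\prod_t(1-\eta|\zeta_t|)^{-1}\le\|\zeta\|_1^{i+1}$, and $\|\zeta\|_1\le2\|\xi\|_1$. ∎

### A.3. Proof of Proposition 1

Let $n=T-1$. Call a map on $X_T$ *admissible* if it has a representation as in the statement, with complex coefficients allowed and for some constant depending only on $j$. Admissibility is preserved by linear combinations whose coefficients have $\ell^1$ norm $(dT)^{O_j(1)}$. For a real map, taking real parts makes $\mathcal P$ real.

Identify $\xi$ with the polynomial $\sum_{k=0}^n\xi_kz^k$, and define its autocorrelation by
$$\omega_k(\xi)=\sum_l\xi_l\xi_{l+k}=[z^k]\,\xi(z)\xi(1/z),\qquad1\le k\le n .$$

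**Step 1: averaging.** Let $\max_k|\xi_k|\le4$, and let $A$ have independent standard Gaussian entries. Since $\|s_T\|=1$, the vector $As_T$ is standard Gaussian. Hence $\mathbb E\langle As_T,v\rangle^{2i}=(2i-1)!!\,\langle v,v\rangle^i$, a polynomial identity that also holds for complex $v$. By Lemma 2, $\langle v_\xi,v_\xi\rangle^iv_\xi$ is admissible for $i\le j$. By (1),
$$\langle v_\xi,v_\xi\rangle=\sum_l\xi_l^2+2\langle\omega(\xi),m\rangle .$$
The binomial formula then shows that $\langle\omega(\xi),m\rangle^jv_\xi$ is admissible.

**Step 2: prescribing the autocorrelation.** Let $\xi^0=z^n-\frac12$. For a real polynomial $\eta$ of degree less than $n$,
$$\omega(\xi^0+\eta)=\omega(\xi^0)+\mathcal L\eta+\omega(\eta),\qquad(\mathcal L\eta)_k=\eta_{n-k}-\tfrac12\eta_k .$$
Since $\|\mathcal L\eta\|_1\ge\frac12\|\eta\|_1$, the map $\mathcal L$ is invertible on $\mathbb R^n$, with inverse of norm at most $2$. Also,
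$$\|\omega(\eta)-\omega(\eta')\|_1\le(\|\eta\|_1+\|\eta'\|_1)\|\eta-\eta'\|_1 .$$
Take $w\in\mathbb R^n$ with $\|w\|_1\le1/32$. The map $\eta\mapsto\mathcal L^{-1}(w-\omega(\eta))$ is a contraction of the ball $\|\eta\|_1\le1/8$ into itself. Its fixed point gives a monic $\xi=\xi^0+\eta$ with $\omega(\xi)=\omega(\xi^0)+w$.

**Step 3: flipping zeros.** Let $r$ be a root of $\xi$. If $|r|\ge1$, then $|r|^n\le\frac12+\frac18|r|^n$, which is impossible. So $|r|<1$ and $\frac38\le|r|^n\le\frac58$. It follows that
$$|\xi'(r)|\ge|r\xi'(r)|\ge\frac{3n}8-\frac n8=\frac n4,\qquad|1-r^2|\ge1-|r|\ge\frac{1-|r|^n}n\ge\frac3{8n}.$$
In particular, the $n$ roots are simple. Set $\xi^r(z)=\xi(z)(1-rz)/(z-r)$. Since $(1-rz)(1-r/z)=(z-r)(1/z-r)$, we have $\omega(\xi^r)=\omega(\xi)$.

The coefficients of $\xi/(z-r)$ are $\sum_{l>k}\xi_lr^{l-k-1}$, which have modulus at most $2$. Those of $\xi^r$ therefore have modulus at most $4$. Next, $\xi^r+r\xi=(1-r^2)\,\xi/(z-r)$. Lagrange interpolation gives, for $0\le k\le n$,
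$$z^k=\mathbf 1_{k=n}\,\xi+\sum_r\frac{r^k}{(1-r^2)\xi'(r)}\,(\xi^r+r\xi).$$
The fractions have modulus at most $32/3$. Applying Step 1 to $\xi$ and to each $\xi^r$ shows that $\langle\omega(\xi^0)+w,m\rangle^jx_k$ is admissible.

**Step 4: monomials.** The case $j=0$ is done. For $j\ge1$, take the finite difference of multi-order $\alpha$ in $w$ at $0$, with step $h=1/(32j)$. The result is $j!\,h^jm^\alpha x_k$. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Approximate $F_T$ uniformly on $X_T$ by a polynomial map. Averaging over $O(d)$ makes this map equivariant without increasing the error. Call the result $G$.

Every $O(d)$-invariant polynomial in several vectors is a polynomial in their inner products (Weyl, 1939). Apply this to $\langle G,q\rangle$ and keep the part linear in $q$. This gives $G=\sum_kp_kx_k$, with $p_k$ a polynomial in the Gram matrix. By (1), $G$ is a combination of maps $m^\alpha x_k$ on $X_T$. Proposition 1 shows that it is reachable, and we sum over $T$. ∎

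**Corollary 1, part 1.** By conjugation invariance, making $s_1$ uniform on the sphere changes neither $\ell^*$ nor the loss of an equivariant predictor. For uniform $s_1$, continuous predictors approach $\ell^*$, by density in $L^2$. Averaging one of them over $O(d)$ makes it equivariant and, by convexity, does not increase its loss. Theorem 1 then applies. The Haar value is $\sum_{T=2}^dR_T=(d-1)/2$.

**Part 2.** For $T\le d$, Lemma 1 gives $R_T>0$. For $T\ge d+1$, the Cayley–Hamilton theorem gives a relation $s_T=\sum_{t=1}^{T-1}c_ts_t$. Any such relation forces $s_{T+1}=\sum_{t=1}^{T-1}c_ts_{t+1}$. Thus $s_{T+1}$ is an equivariant function on $X_T$. Its graph $X_{T+1}$ is compact, so it is continuous, and Theorem 1 applies. ∎

### A.5. Proof of Lemma 3

Here $C$ denotes absolute constants. We first prove that, for $n\le d$ and $J\ge1$,
$$\mathbb E\|\Sigma^Jx_{-1}\|^2\le C^{2J+1}(2J+1)!. \tag{4}$$
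We use two classical facts.

- **(F1)** On the circle, the projection on any interval of frequencies has norm at most $Cqq'$ on $L^q$, where $1<q<\infty$ and $1/q+1/q'=1$. This is M. Riesz's theorem (Zygmund, 1959, Ch. VII).
- **(F2)** On each component of $O(d)$, the Haar eigenangles in $(0,\pi)$ form a determinantal process. Its kernel is $\sum_j\phi_j(\vartheta)\phi_j(\vartheta')$, with at most $d/2$ terms and $\phi_j^2\le2/\pi$. Almost surely, at most two eigenvalues are real (Meckes, 2019, Ch. 3).

**Step 1: reduction to a symbol.** Set
$$\kappa_N(\vartheta)=\sum_{|k|<N}(1-|k|/N)\,m_ke^{ik\vartheta},\qquad\kappa=2\kappa_{2d}-\kappa_d .$$
The $k$-th Fourier coefficient of $\kappa$ is $m_k$ for $|k|\le d$. Let $\Pi$ project on the frequencies $1,\dots,n$. Put $h_0=1$, $h_i=\Pi(\kappa h_{i-1})$ and $p=2J+1$. By (1),
$$\|\Sigma^Jx_{-1}\|^2=\sum_{k_1,\dots,k_{2J}=1}^nm_{k_1}m_{k_2-k_1}\cdots m_{k_{2J}-k_{2J-1}}m_{k_{2J}}=\int\kappa\,h_{p-1}\,\frac{d\vartheta}{2\pi}.$$
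Hölder's inequality and (F1) give, for $1\le i<p$,
$$\|h_i\|_{L^{p/i}}\le\frac{Cp^2}{i(p-i)}\,\|\kappa\|_{L^p}\|h_{i-1}\|_{L^{p/(i-1)}} .$$
Since $\prod_{i=1}^{p-1}p/i\le e^p$, a last use of Hölder's inequality yields $\|\Sigma^Jx_{-1}\|^2\le C^p\|\kappa\|_{L^p}^p$.

**Step 2: moments of the symbol.** Fix $\vartheta$ and $N\in\{d,2d\}$. The law of $(m_k)$ is unchanged if $s_1=g/\|g\|$, with $g$ standard Gaussian and independent of $W$. Let $\mathcal K_N$ be the Fejér kernel, and set
$$\lambda(\vartheta')=\frac{\mathcal K_N(\vartheta+\vartheta')+\mathcal K_N(\vartheta-\vartheta')}{2N}\in[0,1],\qquad\int_0^\pi\lambda=\frac\pi N .$$
Decompose $g$ along the invariant planes and lines of $W$, with angles $\vartheta_j\in[0,\pi]$. This gives
$$\|g\|^2\kappa_N(\vartheta)/N=\sum_j\gamma_j\lambda(\vartheta_j)\ge0 .$$
Given $W$, the $\gamma_j$ are independent chi-square variables with one or two degrees of freedom. As $(1-\lambda/2)^{-1}\le1+\lambda$,
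$$\mathbb E\exp\frac{\|g\|^2\kappa_N(\vartheta)}{4N}\le\mathbb E\prod_j(1+\lambda(\vartheta_j))\le4\exp\Big(\frac d\pi\int_0^\pi\lambda\Big)\le4e .$$
For the middle inequality, the real eigenvalues contribute a factor at most $4$. We expand the remaining product. By (F2) and Hadamard's inequality, the $k$-point correlation function is at most $(d/\pi)^k$.

Since $\|g\|$ is independent of $(W,s_1)$, Jensen's inequality gives $\mathbb Ee^{\kappa_N(\vartheta)/8}\le4e$. Hence $\mathbb E|\kappa(\vartheta)|^p\le C^pp!$, which proves (4).

**Step 3: the polynomial.** Let $a=1/\varepsilon$ and $\psi(t)=\sin(a\sqrt t)/(a\sqrt t)$. Let $r$ be the Taylor polynomial of $\psi$ of degree $J-1$. Then $r(0)=1$ and, for $t\ge0$,
$$t\,\psi(t)^2\le\varepsilon^2,\qquad|r(t)-\psi(t)|\le\frac{(a^2t)^J}{(2J+1)!}.$$
Let $X=(x_0|\cdots|x_{n-1})$, so that $\Sigma=XX^\top$. Write $x_{-1}=\rho+Xf$ with $X^\top\rho=0$. By (1) and Lemma 1,
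$$\mathbb E\|\rho\|^2=1-n/d\le R_T+\varepsilon,\qquad\mathbb E\|f\|^2=\frac n{d+1-n}\le\frac1\varepsilon .$$
The vector $r(\Sigma)x_{-1}-\rho=\psi(\Sigma)Xf+(r-\psi)(\Sigma)x_{-1}$ is orthogonal to $\rho$. The operator norm of $\psi(\Sigma)X$ is at most $\varepsilon$. So, by (4),
$$\mathbb E\|r(\Sigma)x_{-1}\|^2\le R_T+\varepsilon+2\varepsilon+\frac{2a^{4J}C^{2J+1}}{(2J+1)!}.$$
The last term is at most $\varepsilon$ for some $J$ that depends only on $\varepsilon$. ∎

### A.6. Proof of Theorem 2

The equality in the statement follows from Lemma 1. We write $\mathrm{poly}$ for any quantity bounded by $(dT_{\max})^{C'}$, with $C'$ depending only on $\varepsilon$. For predictors, let $\|F\|_{\mathcal H}^2=\sum_T\mathbb E_W\|F_T\|^2$. With $Y_T=s_{T+1}$, we have $\ell(\theta)=\|\mathcal T_\theta-Y\|_{\mathcal H}^2$.

**Step 1: a polynomial target.** Apply Lemma 3 with $\varepsilon/4$, and set $F_T=s_{T+1}-r(\Sigma)s_{T+1}$. Then $\|F-Y\|_{\mathcal H}^2\le\ell^*+\varepsilon T_{\max}$. Since $r(0)=1$, $F_T$ is a combination of the vectors
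$$\Sigma^is_{T+1}=\sum_{k_1,\dots,k_i=0}^{n-1}x_{k_1}\,m_{k_1-k_2}\cdots m_{k_{i-1}-k_i}\,m_{k_i+1},\qquad1\le i\le\deg r .$$
These depend only on the context, because $n\le T-1$. By Proposition 1, $F=\mathcal P(\partial)\varphi(0)$, where $\|\mathcal P\|_1\le\mathrm{poly}$ and $\deg\mathcal P$ is at most some $k$ depending only on $\varepsilon$.

**Step 2: a comparison point.** The head $\varphi_T(u)$ is the mean of $s_t$ under an exponential family on $\{0,\dots,T\}$ with natural parameter $u$. The sufficient statistics are bounded by $1$. The partial derivatives of $\varphi_T$ are therefore joint cumulants of bounded variables. Their norms are bounded by constants depending only on their order, uniformly in $u$.

Let $\gamma$ be the density of the initial law of $u$, and set $b=\mathcal P(-\partial)\gamma/\gamma$. Integration by parts and the norms of Hermite polynomials give
$$\int b\,\varphi\,\gamma=\int(\mathcal P(\partial)\varphi)\,\gamma,\qquad\int b^2\gamma\le k!\,\|\mathcal P\|_1^2\,\sigma^{-2k}.$$
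Put $b_h=b(u^h(0))$ and $\bar B^h=b_hI/H$. Then $\mathbb E\|\bar B\|^2\le\mathrm{poly}\cdot\sigma^{-2k}/H$, where $\|\bar B\|$ is the Euclidean norm of all the entries.

**Step 3: the comparison point stays accurate.** Along the flow,
$$\|\theta(\tau)-\theta(0)\|^2\le\tau\int_0^\tau\|\dot\theta\|^2\le\tau\,\ell(\theta(0))\le\tau T_{\max}.$$
In particular, the flow exists for all times. For $\tau\le1$, decompose $\sum_h\bar B^h\varphi(u^h(\tau))-F=E_1+E_2+E_3$ as follows.

- The smoothing error is $E_1=\int(\mathcal P(\partial)\varphi)\gamma-\mathcal P(\partial)\varphi(0)$. The derivative bounds give $\|E_1\|_{\mathcal H}\le\mathrm{poly}\cdot\sigma$.
- The sampling error is $E_2=H^{-1}\sum_hb_h\varphi(u^h(0))-\int b\varphi\gamma$. Independence gives $\mathbb E\|E_2\|_{\mathcal H}^2\le\mathrm{poly}\cdot\sigma^{-2k}/H$.
- The drift is $E_3=H^{-1}\sum_hb_h\big(\varphi(u^h(\tau))-\varphi(u^h(0))\big)$. By Cauchy–Schwarz, $\|E_3\|_{\mathcal H}^2\le\mathrm{poly}\cdot\|\theta(\tau)-\theta(0)\|^2H^{-2}\sum_hb_h^2$. Its expectation is at most $\mathrm{poly}\cdot\sigma^{-2k}/H$.

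For $C$ large enough, the hypotheses therefore give $\mathbb E\|E_1+E_2+E_3\|_{\mathcal H}^2\le\varepsilon^2$ and $\mathbb E\|\bar B\|^2\le\varepsilon$. Since $\|F-Y\|_{\mathcal H}^2\le2T_{\max}$,
$$\mathbb E\,\ell(\bar B,u(\tau))\le(\|F-Y\|_{\mathcal H}+\varepsilon)^2\le\ell^*+4\varepsilon T_{\max}\qquad(0\le\tau\le1).$$

**Step 4: convexity.** The loss is convex in $B$, so
$$\frac d{d\tau}\frac12\|B-\bar B\|^2=\langle\nabla_B\ell,\bar B-B\rangle\le\ell(\bar B,u(\tau))-\ell(\theta(\tau)).$$
Integrate over $[0,1]$, using $B(0)=0$ and the monotonicity of the loss. This gives $\mathbb E\,\ell(\theta(\tau))\le\ell^*+5\varepsilon T_{\max}$ for all $\tau\ge1$. Replacing $\varepsilon$ by $\varepsilon/5$ concludes the proof. ∎

### A.7. Proof of Proposition 2

We use Weyl's integration formula (Meckes, 2019, Ch. 3) in the following form. A Haar matrix has the law of $Q^\top(\mathrm R_\vartheta\oplus W')Q$, where $\mathrm R_\vartheta$ is a plane rotation, $W'\in O(d-2)$, and $Q$ is Haar and independent of $(\vartheta,W')$. Given $W'$, the angle $\vartheta\in[-\pi,\pi]$ has density proportional to $|\chi(e^{i\vartheta})|^2$, where $\chi$ is the characteristic polynomial of $W'$.

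Write $Qs_1=a\sin\phi+b\cos\phi$, with $\phi\in[0,\pi/2]$ and unit vectors $a\in\mathbb R^2\oplus0$ and $b\in0\oplus\mathbb R^{d-2}$. Let $G_\phi$ be the rotation of the plane $\operatorname{span}(a,b)$ that sends $b$ to $Qs_1$, and set $Q_0=G_\phi^{-1}Q$. Given $(a,b,\phi)$, the matrix $Q_0$ is uniform among those that send $s_1$ to $b$. Hence $\phi$ is independent of $(a,b,Q_0,\vartheta,W')$. Its density is proportional to $\sin\phi\cos^{d-3}\phi$.

Condition on $(a,b,Q_0,W')$. Then
$$s_t=Q_0^\top G_{-\phi}\big(\sin\phi\;\mathrm R_\vartheta^{t-1}a+\cos\phi\;W'^{\,t-1}b\big).$$
So the error $\mathcal E(\phi,\vartheta)=s_{T+1}-F(s_{1:T})$ is a trigonometric polynomial of degree at most $2D$ in $\phi$. Equivalence of norms on this finite-dimensional space gives
$$\mathbb E_\phi\|\mathcal E\|^2\ge c_0(d,D)\,\|\partial_\phi\mathcal E(0,\vartheta)\|^2,\qquad c_0(d,D)>0 .$$

At $\phi=0$, the tokens do not depend on $\vartheta$, and $\partial_\phi s_t$ equals $Q_0^\top\mathrm R_\vartheta^{t-1}a$ plus a term independent of $\vartheta$. View the first two coordinates of $Q_0\,\partial_\phi\mathcal E(0,\vartheta)$ as a complex number $g(\vartheta)$. By the chain rule, $g(\vartheta)$ equals $ae^{iT\vartheta}$ plus frequencies of modulus less than $T$.

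The top Fourier coefficient of $g(\vartheta)\chi(e^{i\vartheta})$ thus has modulus $1$. Since $|\chi|\le2^{d-2}$ on the circle,
$$\mathbb E_\vartheta|g|^2=\frac{\int|g\chi|^2}{\int|\chi|^2}\ge4^{2-d}.$$
We take $c=4^{2-d}c_0$. ∎

### A.8. Proof of Theorem 3

Let $N=\min(T,M)$. In generating functions, we use $x_k=W^{-k}s_T$ for all $k\ge0$. Gradients are taken in $q$ at $q=s_T$, where $y_k=m_k$. We write $e_k=e_k(m)$.

**Step 1: Kaczmarz vectors.** Set $g_j=\sum_{l=0}^je_{j-l}x_l$ and $C_j=\sum_{l=0}^{j-1}g_lx_l^\top$. Inverting the convolution gives $x_j=\sum_{l=0}^jm_{j-l}g_l$, that is, $g_j=(I-C_j)x_j$. Hence
$$I-C_{j+1}=(I-C_j)(I-x_jx_j^\top).$$
So $I-C_j$ is a product of orthogonal projections, and its squared Frobenius norm drops by $\|g_j\|^2$ at step $j$. Therefore
$$\|C_j\|_{\rm op}\le2,\qquad\sum_{j\ge0}\|g_j\|^2\le d. \tag{5}$$

**Step 2: the gradient of the forecast.** The function (3) is the average of $\Phi_n=-\sum_{k=1}^ne_k(y)y_{k-1}$ over $0\le n<N$. We have $x_{-1}-\nabla_q\Phi_n=\mu_n+\nu_n$, where
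$$\mu_n=\sum_{k=0}^ne_kx_{k-1},\qquad\nu_n=\sum_{k=1}^nm_{k-1}\nabla_qe_k .$$
By (1), $\|\mu_n\|=\|g_n\|$. Differentiating the series that defines the $e_k$ gives $\nabla_qe_k=-W^{-1}\sum_{i+l=k-1}e_ig_l$. Also, $\sum_{i=0}^je_im_{i+l}=\langle x_l,W^jg_j\rangle$. Consequently,
$$\nu_n=-W^{-1}\sum_{j+l=n-1}\langle x_l,W^jg_j\rangle\,g_l,\qquad\sum_{n=0}^{N-1}\nu_n=-W^{-1}\sum_{j=0}^{N-2}C_{N-1-j}W^jg_j .$$
By (5) and Cauchy–Schwarz,
$$\|x_{-1}-\nabla_q\Phi\|\le\frac{\sqrt d\,(\sqrt N+2\sqrt{N-1})}N\le3\sqrt{d/N}-N^{-3/2}. \tag{6}$$

**Step 3: realization by $2M$ heads.** We approximate $\Phi$ in $C^1([-1,1]^T)$ in three stages. There are finitely many lengths $T$, so the small parameters can be shared by all of them.

First, replace each $y_k$ by $\tilde y_k=(e^{\beta y_k}-1)/\beta$. Fix $\beta\le1$ small enough that $\Phi(\tilde y)$ is $C^1$-close to $\Phi(y)$. Note that $\tilde y\in[-2,2]^T$.

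Second, let $K_z(y)=1+\sum_{k=1}^{T-1}y_kz^k$ and $z_i=i\eta$ for $1\le i\le M$. For $k<N$, $e_k(y)$ is the $k$-th Taylor coefficient of $1/K_z(y)$ at $z=0$. As $\eta\to0$, it is the limit in $C^1([-2,2]^T)$ of the divided differences at $z_1,\dots,z_{k+1}$. Thus $\Phi$ is $C^1$-close to $\sum_{i=1}^ML_i/K_{z_i}$ for some linear forms $L_i$. Fix $\eta$ small enough for this, and also so that $\sum_{k\ge1}z_M^k<\beta/4$.

Third, write $L_i=L_i^+-L_i^-$, where all $T$ coefficients of each $L_i^\pm$ are positive. As $\delta\to0$,
$$\frac1\delta\big[\log(K_{z_i}+\delta L_i^+)-\log(K_{z_i}+\delta L_i^-)\big]\longrightarrow\frac{L_i}{K_{z_i}}\quad\text{in }C^1([-2,2]^T).$$
For small $\delta$, we can write $(K_{z_i}+\delta L_i^\pm)(\tilde y)=p_*+\sum_kp_ke^{\beta y_k}$, with $p_k>0$ and $p_*=1-\sum_kp_k>0$. The $q$-gradient of its logarithm is $\beta\,\varphi_T(\beta I,P)$, where $P_{T,T-k}=\log p_k$ and $P_{T,0}=\log p_*$.

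We obtain $2M$ heads with value matrices $\pm(\beta/\delta)I$. Choose the three approximations so that the $y$-gradients differ by at most $M^{-3/2}$ in $\ell^1$ norm. These choices do not involve $d$. The tokens are unit vectors, so the output is within $M^{-3/2}\le N^{-3/2}$ of $\nabla_q\Phi$. The bound follows from (6). ∎

### A.9. Proof of Theorem 4

**Step 1: a criterion.** For $w,w'\in Z$ and $\|q\|,\|q'\|\le1$, set $f_t=\langle q,s_t(w)\rangle-\langle q',s_t(w')\rangle$. We claim that one layer predicts the family at length $T$ if, for all such $w,w',q,q'$,
$$f_1=\dots=f_T=0\ \Longrightarrow\ f_{T+1}=0. \tag{7}$$
Under (7), the map $S(w)^\top q\mapsto\langle q,s_{T+1}(w)\rangle$ is well defined. Its graph is compact, so it is continuous. Let $\Phi$ be a polynomial within $\varepsilon$ of it.

Powers of linear forms span the polynomials. By Lemma 2, $G_A=S\nabla\Phi(S^\top As_T)$ is therefore reachable for each $A$. Let $\gamma$ be a smooth, compactly supported probability density on matrices, with $\|As_T(w)\|\le1$ on its support for all $w\in Z$. The average $G=\int G_A\,\gamma(A)\,dA$ is reachable.

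Put $\Delta(A)=\Phi(S^\top As_T)-\langle As_T,s_{T+1}\rangle$. Then $|\Delta|\le\varepsilon$ on the support of $\gamma$, and
$$(G-s_{T+1})\,s_T^\top=\int\gamma\,\nabla_A\Delta=-\int\Delta\,\nabla_A\gamma .$$
So $\|G-s_{T+1}\|\le\varepsilon\int\|\nabla\gamma\|/\min_Z\|s_T\|$. Since $\gamma$ does not depend on $\varepsilon$, the claim follows.

**Step 2: the criterion holds for large $T$.** The ring of germs of real analytic functions along a closed cube is Noetherian (Frisch, 1967). Cover the compact range of $(w,w',q,q')$ by finitely many closed cubes in $\Omega^2\times\mathbb R^{2d}$. On each cube, the ideals $(f_1,\dots,f_T)$ are eventually constant in $T$. So, for all large $T$, the function $f_{T+1}$ belongs to $(f_1,\dots,f_T)$ on every cube. This gives (7). ∎

### A.10. Proof of Theorem 5

**Sufficiency.** The sequence $f_t$ of Appendix A.9 satisfies a monic linear recurrence of order $2d$, given by the product of the two characteristic polynomials. Hence (7) holds for $T\ge2d$.

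**Necessity.** Let $T\le2d-1$. We construct a differential operator that annihilates every layer but not the target. This follows the spirit of the range conditions of John (1938).

**Step 1: coordinates.** Set $x_k=W^{-k}s_T$ for $k\in\mathbb Z$. On an open dense set of pairs $(W,s_1)$, the matrix $X=(x_0|\cdots|x_{d-1})$ is invertible. There,
$$x_{k+d}=\sum_{i=0}^{d-1}c_ix_{k+i}\qquad(k\in\mathbb Z),$$
with $c_0\ne0$. The pair $(X,c)$ is a system of coordinates, because $X^{-1}W^{-1}X$ is the companion matrix of $c$.

For $y=(y_0,\dots,y_{d-1})$, let $y_k(y,c)$ be the scalar solution of this recurrence with these initial values. It is linear in $y$, and $\langle q,x_k\rangle=y_k(X^\top q,c)$.

**Step 2: a direction invisible in the scores.** Consider the $d\times d$ matrix $\mathsf H=(y_{k+i})$, with rows $-1\le k\le d-2$ and columns $0\le i\le d-1$. Let $\Delta_i$ be the cofactors of its first row. They are homogeneous of degree $d-1$ in $y$.

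Set $V=\sum_i\Delta_i\,\partial_{c_i}$, so that $Vy_k=0$ for $0\le k<d$. Differentiating the recurrence gives
$$Vy_{k+d}=\sum_ic_i\,Vy_{k+i}+\sum_i\Delta_i\,y_{k+i}.$$
The last sum is $0$ for $0\le k\le d-2$, and is $\det\mathsf H$ for $k=-1$. Hence
$$Vy_k=0\quad(0\le k\le2d-2),\qquad Vy_{-1}=-\det\mathsf H/c_0 .$$
By the recurrence, $c_0\det\mathsf H=\pm\det(y_{k+i})_{0\le k,i<d}$. This equals $\pm1$ at $y=(0,\dots,0,1)$. So the monomial $y_{d-1}^d$ has a nonzero coefficient in $\det\mathsf H$.

Write $\partial_*=\partial/\partial y_{d-1}$ and $\mathcal D=\partial_*^{\,d-1}\circ V$. Then $\mathcal D$ annihilates every smooth function of $y_0,\dots,y_{2d-2}$, while $\mathcal Dy_{-1}$ is a nonzero linear form in $y$.

**Step 3: lifting to tokens.** Let $E_k=y_k\partial_*$. For $|\alpha|=d-1$, we have the operator identity
$$\partial_*^{\,d-1}\circ y^\alpha=\prod_{k=0}^{d-2}E_k^{\alpha_k}\ \prod_{l=1}^{\alpha_{d-1}}(E_{d-1}+l).$$
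Thus $\mathcal D$ is a polynomial in the $E_k$ and the $\partial_{c_i}$, with coefficients smooth in $c$. Define $\widehat{\mathcal D}$ by replacing each $E_k$ with $\langle x_k,\nabla_{x_{d-1}}\rangle$. By the chain rule, for every smooth $\Psi$ and every fixed $q$,
$$\widehat{\mathcal D}\,[\Psi(X^\top q,c)]=(\mathcal D\Psi)(X^\top q,c).$$

Since $T-1\le2d-2$, the operator $\widehat{\mathcal D}$ annihilates $\log\sum_{t=0}^Te^{\langle q,s_t\rangle+P_{T,t}}$ for every $q$. It therefore annihilates the gradient of this function in $q$. As $d\ge2$, $\widehat{\mathcal D}$ contains no derivative in $x_0=s_T$, so we may substitute $q=As_T$. This shows that $\widehat{\mathcal D}\,\mathcal T_\theta=0$ for every $\theta$.

On the other hand, $\langle q,\widehat{\mathcal D}s_{T+1}\rangle=(\mathcal Dy_{-1})(X^\top q,c)$. Since $X$ is invertible, $\widehat{\mathcal D}s_{T+1}\ne0$.

**Step 4: conclusion.** Choose a smooth function $\psi(X,c)$, with compact support in this chart and in the interior of $Z$, such that $\int\psi\,\widehat{\mathcal D}s_{T+1}\ne0$. Let $\widehat{\mathcal D}^*$ be the formal adjoint. For every $H$ and $\theta$,
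$$\int(\widehat{\mathcal D}^*\psi)\,(s_{T+1}-\mathcal T_\theta)=\int\psi\,\widehat{\mathcal D}s_{T+1}\ne0 .$$
The right-hand side does not depend on the layer. Hence $\sup_Z\|s_{T+1}-\mathcal T_\theta\|$ is bounded below by a positive constant, uniformly in $H$ and $\theta$. ∎
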